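# The Cost of Accuracy in Solving Smooth Monotone Equations: Improvement Theorems and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $F(x)=0$ for Lipschitz, strongly monotone $F$ on Euclidean space, when only values of $F$ are available and a value with error at most $\delta$ costs $\delta^{-a}$. For each order of smoothness $p$, we bound the least dimension-independent cost of halving a known bound on the error. When $a$ exceeds an explicit threshold smaller than one, a randomized method matches our lower bound to within a constant factor. For every $a>0$, a deterministic method matches it to within an arbitrarily small power of the condition number.

Between the threshold and $a=2$, the optimal cost is governed by the iteration count of Newton-type methods of order $p$, although no derivatives are supplied. In particular, for convex functions with Lipschitz gradient and Lipschitz $p$th derivative, the optimal dimension-independent cost of reaching expected objective error $\epsilon$ is of order $\epsilon^{-(3pa+2)/(3p+1)}$ when $(p-1)/(2p)<a<2$.

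**Key words:** nonlinear equations, variable accuracy, monotone operators, Newton-type methods, oracle complexity.

## 1. Introduction

Dennis and Walker (1983) showed that a quasi-Newton iteration keeps improving near a solution as long as its residuals, and its other ingredients, are accurate enough. They asked what accuracy one should request when accuracy is expensive, as it is when a residual requires the integration of a differential equation. We treat this as a question about all methods: what is the least that an improvement can cost, and how should the effort be divided among accurate and inaccurate evaluations?

Much earlier work assigns accuracies within a given iteration. Examples are Brent (1976) for scalar equations, Gratton, Simon and Toint (2019) for Krylov methods, and Weissmann, Wilson and Zech (2022) and Van Dessel and Glineur (2024) for optimization methods. Another line applies multilevel Monte Carlo ideas to stochastic approximation; see Dereich and Müller-Gronbach (2019) and Hu, Chen and He (2021).

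The closest work is that of Paing and Jacot (2026). They show that for $a>2$, convex minimization costs no more, in order of magnitude, than one gradient at the final accuracy. Our randomized upper bound for $a>2$ is a version of theirs. As far as we know, the matching bounds for $a\le2$, their dependence on smoothness, and the deterministic attainment of the same exponents are new.

Throughout, $|\cdot|$ is the Euclidean norm or a norm induced by it.

**The hypothesis.** The map $F:\mathbb R^n\to\mathbb R^n$ satisfies, for all $x,y$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu|x-y|^2,\qquad |F(x)-F(y)|\le L|x-y|,$$
$$|F^{(\nu)}(x)-F^{(\nu)}(y)|\le\gamma|x-y|^{p-\nu}.$$
Here $0<\mu\le L$, $\gamma>0$, $p>1$ is real, and $\nu=\lceil p\rceil-1$. We allow $\gamma=\infty$, meaning that the last condition is dropped. We put $q=1$ for this class, and $q=2$ for the subclass in which $F$ is a gradient. We write $\kappa=L/\mu$ and denote the zero of $F$ by $x_*$.

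A Hölder continuous Jacobian corresponds to $1<p\le2$. The condition $|I-B_*^{-1}F'(x_*)|<1$ of Dennis and Walker, taken in the Euclidean norm, makes $B_*^{-1}F$ strongly monotone near $x_*$. We assume monotonicity globally, and the starting point need not be close to $x_*$.

**Problem.** Given $x_0$ and $R>0$ with $|x_0-x_*|\le R$, find $x$ such that
$$|x-x_*|\le R/2. \tag{1.1}$$

A method knows the constants above. It may request $F(x)$ at any point with any tolerance $\delta>0$. It then pays $\delta^{-a}$, where $a>0$, and receives a vector within $\delta$ of $F(x)$. The error may depend on the whole history, but not on random numbers yet to be drawn. All other arithmetic is exact and free. A randomized method must achieve (1.1) with probability at least $3/4$, and is charged its expected cost.

Define
$$a_0=\frac{p-1}{qp},\qquad \hat m=\Big(\frac{\gamma R^{p-1}}{\mu}\Big)^{\frac{2}{(2q-1)p+1}},\qquad m_*=\min\{\kappa^{1/q},\max\{1,\hat m\}\}.$$
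We prove that, for $a>a_0$ and all sufficiently large $n$, the least worst-case cost of a randomized method is
$$(\mu R)^{-a}\,\Gamma_a(m_*),\qquad 
\Gamma_a(m)=\begin{cases}m^{1-a/2},&a<2,\\ \log^2(1+m),&a=2,\\ 1,&a>2,\end{cases} \tag{1.2}$$
up to factors depending only on $p$ and $a$. The upper bound holds in every dimension. If $\gamma=\infty$, then (1.2) holds for all $a>0$.

For integer $p$, the number $\hat m$ is familiar. It is the iteration count of the Newton-type methods that are given $F,F',\dots,F^{(p-1)}$ exactly. See Monteiro and Svaiter (2012) and Bullins and Lai (2022) for $q=1$, and Monteiro and Svaiter (2013), Arjevani, Shamir and Shiff (2019), and Kovalev and Gasnikov (2022) for $q=2$.

When exact values of $F$ are merely counted, higher smoothness is of no help in high dimension, because linear problems are already worst cases. When accuracy has a price, the situation changes. For $a_0<a<2$, the whole computation costs as much as $m_*$ residuals of tolerance $\mu R\sqrt{m_*}$. Obtaining the derivative information and solving the Newton-type subproblems add only a constant factor.

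Section 2 constructs the methods, and Section 3 proves the lower bounds. Section 4 treats problems that are not strongly monotone.

## 2. Improvement Analysis

Below, $c$ and $C$ are positive constants depending only on $p$, $a$, and a parameter $\eta>0$ when one is present. Put
$$d(\lambda)=(\lambda^p/\gamma)^{1/(p-1)},\qquad \delta_m=\max\{\mu R\sqrt m,\ d(\mu m^q)\},$$
$$W=\max\Big\{(\mu R)^{-a},\ \max_{1\le m\le\kappa^{1/q}}m\,\delta_m^{-a}\Big\},$$
where $m$ is real, and $d=0$ if $\gamma=\infty$. Direct substitution gives
$$\frac{d(\mu m^q)}{\mu R\sqrt m}=\Big(\frac m{\hat m}\Big)^{1/a_0-1/2}. \tag{2.1}$$
Thus the two terms of $\delta_m$ cross at $\hat m$, and
$$m(\mu R\sqrt m)^{-a}\le W\quad\text{for }1\le m\le m_*. \tag{2.2}$$

A *shifted function* is a map $G(x)=F(x)+\sigma x+v$ with $\sigma\ge0$ known. It is *explicit* if $v$ is also known. Its *modulus* is $\lambda=\mu+\sigma$. It is $\lambda$-strongly monotone, it is a gradient if $q=2$, and
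$$|G(x)-G(y)-\lambda(x-y)|\le L|x-y|. \tag{2.3}$$
The lemmas of this section also allow $\mu=0$.

Our basic iteration is the hybrid proximal extragradient method of Solodov and Svaiter (1999), in its accelerated form (Monteiro and Svaiter (2013)) when $q=2$. The treatment of random errors resembles that of Kavis et al. (2019). Given an integer $m\ge1$, set
$$\theta_k=\frac1m,\quad\beta_k=1\quad(q=1);\qquad \theta_k=\frac{2k}{m(m+1)},\quad\beta_k=\frac2{k+1}\quad(q=2).$$

**Iteration 2.1.** Given a shifted function $G$, a point $x_0=z_0$, and $\rho,\tau>0$, perform these steps for $k=1,\dots,m$.

- (2.1.i) Put $s_k=\rho\theta_k/\tau$, $\omega_k=1/(s_k\beta_k)$, and $y_k=(1-\beta_k)x_{k-1}+\beta_kz_{k-1}$.
- (2.1.ii) Find $x_k$ with $|G(x_k)+\omega_k(x_k-y_k)|\le\tau\sqrt m$.
- (2.1.iii) Obtain $g_k$ such that, conditionally on the past, $|\mathbb E g_k-G(x_k)|\le\tau$ and $\mathbb E|g_k-G(x_k)|^2\le\tau^2m$.
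- (2.1.iv) Put $z_k=z_{k-1}-s_kg_k$.

Return $\bar x=m^{-1}\sum_{k=1}^m x_k$ if $q=1$, and $\bar x=x_m$ if $q=2$.

We call (2.1.ii) an *implicit step*.

**Lemma 2.2.** Suppose $G(u)=0$ and $|x_0-u|\le\rho$. Then
$$\frac{\tau m^q}{4\rho}\le\omega_k\le\frac{\tau m^q}{\rho},\qquad \mathbb E|y_k-u|^2\le49\rho^2,\qquad \lambda\,\mathbb E|\bar x-u|^2\le16\tau\rho .$$
If $q=2$ and $G=\nabla f$, then also $\mathbb Ef(\bar x)-f(u)\le8\tau\rho$.

*Proof.* The bounds on $\omega_k$ are immediate. Put $v_k=\omega_k(y_k-x_k)$ and $w_k=z_{k-1}-s_kv_k$. Then
$$x_k=(1-\beta_k)x_{k-1}+\beta_kw_k,\qquad \mathbb E|z_k-w_k|^2=s_k^2\,\mathbb E|g_k-v_k|^2\le4m\rho^2\theta_k^2 .$$

Let $S_k=\sum_{i\le k}\theta_i\,\mathbb E\langle G(x_i),w_i-u\rangle$. If $q=1$, then $w_i=x_i$, so $S_k\ge0$ and $S_m\ge\lambda\,\mathbb E|\bar x-u|^2$. If $q=2$, put $T_k=\sum_{i\le k}\theta_i$, so that $\beta_k=\theta_k/T_k$. Convexity gives
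$$T_kf(x_k)-T_{k-1}f(x_{k-1})-\theta_kf(u)\le\theta_k\langle G(x_k),w_k-u\rangle .$$
Hence $S_k\ge T_k(\mathbb Ef(x_k)-f(u))\ge0$, and $S_m\ge\frac\lambda2\mathbb E|\bar x-u|^2$.

Let $D^2=\max_k\mathbb E|z_k-u|^2$. We have the identity
$$|z_k-u|^2+2s_k\langle g_k,w_k-u\rangle=|z_{k-1}-u|^2+|z_k-w_k|^2-|w_k-z_{k-1}|^2 .$$
Replacing $g_k$ by $G(x_k)$ changes the expected left side by at most
$$2\rho\theta_k\,\mathbb E|w_k-u|\le2\rho\theta_kD+\rho^2\theta_k^2+\mathbb E|w_k-z_{k-1}|^2 .$$
Since $\sum\theta_k=1$ and $\sum\theta_k^2\le\min\{1,4/(3m)\}$, summation yields
$$\mathbb E|z_k-u|^2+(2\rho/\tau)S_k\le8\rho^2+2\rho D .$$
Therefore $D\le4\rho$ and $S_m\le8\tau\rho$.

Finally, $(\mathbb E|w_k-u|^2)^{1/2}\le(4+\sqrt{16/3})\rho<7\rho$, and $y_k$ is a convex combination of $z_{k-1},w_1,\dots,w_{k-1}$. ∎

A *run of radius $\rho$* means Iteration 2.1 with $\tau=\lambda\rho/256$ and with $|g_k-G(x_k)|\le\tau$ for every $k$. Lemma 2.2 then applies to each sequence of errors separately and gives
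$$|\bar x-u|\le\rho/4,\qquad |y_k-u|\le7\rho,\qquad \lambda m^q/1024\le\omega_k\le\lambda m^q/256. \tag{2.4}$$

The next lemma converts small errors into small residuals.

**Lemma 2.3.** Let $G$ be a shifted function with $G(u)=0$, and let $G^+(x)=G(x)+\omega(x-y)$ with $\omega>0$. Then, for all $x$,
$$|G(x)|\le\omega|y-u|+|G^+(x)| .$$
Moreover, the zero of $G^+$ is within $|y-u|$ of $y$.

*Proof.* Put $y'=y+G^+(x)/\omega$, so that $G(x)=\omega(y'-x)$. Monotonicity gives $\langle y'-x,x-u\rangle\ge0$, whence $|y'-x|\le|y'-u|$. This proves the inequality. Applying it at the zero of $G^+$ proves the last statement. ∎

Smoothness enters the upper bounds only through the following lemma. It measures a small change in $F$ using values whose errors may be far larger than that change.

**Lemma 2.4.** Let $\gamma<\infty$ and $t>0$. For any $x,y$, one can estimate $F(x)-F(y)$ with error at most $t|x-y|$ from at most $\nu+1$ evaluations of tolerance $c\,d(t)$.

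*Proof.* For a constant $K\ge2$ fixed below, put $h=(t/(K\gamma))^{1/(p-1)}$ and $\delta=\gamma h^p$. Then $\delta=th/K=d(t/K)$. Write $x=y+se$ with $|e|=1$ and $s\ge0$.

If $s\ge h$, evaluate at $x$ and $y$. The error is at most $2\delta\le ts$.

If $s<h$, evaluate at $y+ihe$ for $i=0,\dots,\nu$, and let $Q$ be the polynomial of degree at most $\nu$ taking the returned values at $ih$. Let $P$ be the Taylor polynomial of degree $\nu$ of $\zeta\mapsto F(y+\zeta e)$ at $0$. Its remainder is at most $\gamma|\zeta|^p$, so $|Q-P|\le(1+\nu^p)\delta$ at the nodes. By Lagrange's formula, $|(Q-P)'|\le K_1\delta/h$ on $[0,h]$, with $K_1$ depending only on $p$. Thus $Q(s)-Q(0)$ has error at most
$$K_1\delta s/h+\gamma s^p\le(K_1+1)\delta s/h .$$
Take $K=K_1+2$. ∎

We now come to the central construction. A *reduction* receives $\sigma$, a point $x^\circ$, a vector $g$, and a positive number $r\ge|g|$. It returns $x$ with $|G(x)|\le r/4$, where
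$$G(x)=g+F(x)-F(x^\circ)+\sigma(x-x^\circ). \tag{2.5}$$
This function involves only differences of $F$.

Reductions are used as in iterative refinement. Suppose a shifted function $G$ satisfies $|G(x^\circ)|\le r$. Estimate $G(x^\circ)$ by $g$ with error at most $r/5$, and perform a reduction with data $(\sigma,x^\circ,g,6r/5)$. The result satisfies
$$|G(x)|\le 3r/10+r/5=r/2 .$$
We call this a *round*.

Nested solvers appear in Kovalev and Borodich (2024) for sums of operators, and in Suzuki and Iwashita (2025) with decreasing precision. The point of the next lemma is that the tolerances grow geometrically with the depth, however small the residuals of the subproblems become.

**Lemma 2.5.** For each $\eta>0$ there are $M,B\ge2$, depending only on $p$ and $\eta$, with the following property. Any reduction of modulus $\lambda>0$ can be performed deterministically, with its evaluations divided into generations indexed by the integers $j\ge0$ for which $M^j\lambda<4L$. Generation $j$ contains at most $BM^{j(1/q+\eta)}$ evaluations, each of tolerance at least
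$$B^{-1}\max\{B^{-j}r,\ d(M^j\lambda)\}.$$

*Proof.* If $\lambda\ge4L$, return $x^\circ-g/\lambda$. By (2.3) this succeeds without any evaluation.

Otherwise let $m$ be a large integer, fixed below, and put $M=m^q/1024$. The zero $u$ of (2.5) is within $r/\lambda$ of $x^\circ$. Starting from $x^\circ$, make $I=\lceil\log_4(8M)\rceil$ successive runs, with radii $4^{-i}r/\lambda$ for $0\le i<I$. They produce $y$ with $|y-u|\le r/(8M\lambda)$. Then take one more implicit step, finding $x$ with
$$|G(x)+M\lambda(x-y)|\le r/8 .$$
Lemma 2.3 gives $|G(x)|\le r/4$.

Put $e_0=r/(2048M)$. Every run has $\tau\ge e_0$. It therefore suffices to solve all implicit steps to residual $e_0$ and to estimate all values with error $e_0/5$.

Each implicit step concerns a function $G^+(x)=G(x)+\omega(x-y)$. By (2.4), we have $M\lambda\le\omega\le4M\lambda$ and $|y-x^\circ|\le8r/\lambda$. Hence
$$|G^+(x^\circ)|\le33Mr .$$
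We solve the step by rounds, *always starting from $x^\circ$*. Then $O(\log M)$ rounds suffice, independently of $L$. Each calls a reduction with modulus at least $M\lambda$ and residual parameter at least $e_0$. Thus the recursion terminates. The number of immediate recursive calls is
$$O((Im+1)\log M)=O(M^{1/q}\log^2M).$$
Fix $m$ so large that this is at most $M^{1/q+\eta}$ and $M\ge2$.

Every point $x$ at which the present call needs an estimate satisfies $|G^+(x)|\le33Mr$ for one of the functions $G^+$. Strong monotonicity then gives $|x-x^\circ|\le66r/\lambda$. The only unknown quantity in the estimate is $F(x)-F(x^\circ)$. We can obtain it from two evaluations of tolerance $e_0/10$. If $\gamma<\infty$, we can instead use Lemma 2.4 with $t=e_0\lambda/(330r)$, which is a fixed multiple of $\lambda$. Use whichever option has the larger tolerance.

For suitable $B$, the present call therefore makes at most $B$ evaluations, each of tolerance at least $\max\{r,d(\lambda)\}/B$, and $e_0\ge r/B$. Let generation $j$ consist of the evaluations made by calls at depth $j$. The assertion follows by induction on $j$. ∎

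**Lemma 2.6.** Let $G$ be an explicit shifted function of modulus $\lambda>0$, and suppose a point with residual at most $r_0$ is given. Let $r,\eta>0$ and $\ell=1+\log_2(1+r_0/r)$. A deterministic method finds $x$ with $|G(x)|\le r$ using at most $C\ell(1+L/\lambda)^{1/q+\eta}$ evaluations. Its cost is at most:

(i) $Cr^{-a}$, if $\lambda\ge4L$;

(ii) $C\ell\big[r^{-a}+\sum_{j:\,M^j\lambda<4L}M^{j(1/q+\eta)}d(M^j\lambda)^{-a}\big]$, if $\gamma<\infty$;

(iii) $C\min\{r,d(\lambda)\}^{-a}$, if $\gamma<\infty$ and $a>a_0(1+q\eta)$.

*Proof.* Perform rounds with residual bounds $2^ir$, for $i=\lceil\log_2(r_0/r)\rceil,\dots,1$. Begin each round with one evaluation of tolerance $2^ir/5$. Together these evaluations cost at most $Cr^{-a}$. The evaluation count, (i), and (ii) now follow from Lemma 2.5.

For (iii), use $d(M^j\lambda)=M^{j/(qa_0)}d(\lambda)$ and $\max\{X,Y\}\ge X^\zeta Y^{1-\zeta}$ for $0<\zeta<1$. Generation $j$ of round $i$ costs at most
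$$C\Big[M^{1/q+\eta-a(1-\zeta)/(qa_0)}B^{a\zeta}\Big]^j(2^ir)^{-a\zeta}\,d(\lambda)^{-a(1-\zeta)} .$$
The bracket is less than one at $\zeta=0$, and hence for some fixed $\zeta>0$. Both sums are then geometric. Their total is at most $Cr^{-a\zeta}d(\lambda)^{-a(1-\zeta)}$, which proves (iii). ∎

Bound (iii) contains neither $L$ nor $r_0$. It says that, once $r\le d(\lambda)$, solving the nonlinear equation to residual $r$ costs a constant multiple of one evaluation of tolerance $r$.

For (2.1.iii) we use randomized telescoping, as in Rhee and Glynn (2015). We include the proof because our errors may be chosen adaptively.

**Lemma 2.7.** For explicit $G$, step (2.1.iii) can be performed at expected cost at most $C\tau^{-a}\Gamma_a(m)/m$, with at most two evaluations in expectation.

*Proof.* Put $b=1+a/2$, $\delta^{(j)}=2^j\delta^{(0)}$, and $\pi_j=2^{b(j-J)}$ for $0\le j\le J$. Obtain a value $f_J$ of $G(x_k)$ with tolerance $\delta^{(J)}$. After receiving $f_j$ with $j\ge1$, continue with probability $2^{-b}$ to a value $f_{j-1}$ of tolerance $\delta^{(j-1)}$, and otherwise stop. Let $\chi_j$ indicate that $f_j$ was obtained, and set
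$$g_k=f_J+\sum_{j<J}\chi_j(f_j-f_{j+1})/\pi_j .$$
Let $e_j=f_j-G(x_k)$, with $e_j=0$ if $\chi_j=0$. Then
$$g_k-G(x_k)=\sum_{j=1}^Je_j\Big(\frac{\chi_j}{\pi_j}-\frac{\chi_{j-1}}{\pi_{j-1}}\Big)+\frac{e_0\chi_0}{\pi_0}.$$
Each $e_j$ is fixed before the next coin is tossed. So the terms of the sum, in decreasing order of $j$, are martingale differences. The bias is therefore at most $\delta^{(0)}$.

Write $\Sigma=\sum_{j=0}^J2^{(1-a/2)j}$. The mean square error is at most
$$C\sum_j(\delta^{(j)})^2/\pi_j=C(\delta^{(0)})^22^{bJ}\Sigma,$$
and the expected cost is $(\delta^{(0)})^{-a}2^{-bJ}\Sigma$. Choose $J=\lceil(\log_2m)/\max\{2,b\}\rceil$. Take $\delta^{(0)}=c\tau$ if $a\ne2$, and $\delta^{(0)}=c\tau/\sqrt{J+1}$ if $a=2$. Since $\Sigma$ has order $2^{(1-a/2)J}$, $J+1$, or $1$ according as $a<2$, $a=2$, or $a>2$, the bounds follow. Finally, $\sum\pi_j\le2$. ∎

We can now state the improvement theorem.

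**Theorem 2.8.** Let $F$ satisfy the hypothesis, let $|x_0-x_*|\le R$, and let $\eta>0$.

(a) Suppose that $a>a_0$ or $m_*=\kappa^{1/q}$. Then a randomized method returns $x$ with $\mathbb E|x-x_*|^2\le R^2/16$ at expected cost at most
$$C(\mu R)^{-a}\Gamma_a(m_*).$$
Its expected number of evaluations is at most $C\kappa^{1/q+\eta}$.

(b) For every $a>0$, a deterministic method returns $x$ with $|F(x)|\le\mu R/2$ at cost at most $C\kappa^\eta W$.

**Remark 1.** Both methods achieve (1.1). The first does so with probability at least $3/4$ by Markov's inequality, and the second by strong monotonicity. Neither forms a matrix.

**Remark 2.** The saving in (a) is not bought with an excessive number of cheap evaluations. Their number is within a factor $C\kappa^\eta$ of the usual count $\kappa^{1/q}$ for exact values.

*Proof of (a).* Apply Iteration 2.1 to $F$ with $\rho=R$, $\tau=\mu R/256$, and $m=\lceil4096m_*\rceil$. Lemma 2.2 gives the error bound and shows that $\omega_k\ge4\mu m_*^q$. By Lemma 2.7, the steps (2.1.iii) have total expected cost at most $C\tau^{-a}\Gamma_a(m)$.

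Perform each implicit step by Lemma 2.6, starting from $y_k$ with $r_0=L(|y_k-x_0|+R)$. Use a parameter $\eta'\le\eta/2$, so small that $a>a_0(1+q\eta')$ if $a>a_0$.

If $m_*=\kappa^{1/q}$, then $\omega_k\ge4L$ and bound (i) applies. Otherwise $m_*\ge\hat m$, so (2.1) gives
$$d(\omega_k)\ge\mu R\sqrt{m_*}\ge c\tau\sqrt m,$$
and bound (iii) applies. In either case the implicit steps together cost at most $Cm(\tau\sqrt m)^{-a}\le C\tau^{-a}\Gamma_a(m)$.

Since $\mathbb Er_0\le9LR$, we have $\mathbb E\ell\le C\log(2\kappa)$. The expected number of evaluations is thus at most
$$Cm_*\log(2\kappa)(1+\kappa/m_*^q)^{1/q+\eta'}\le C\kappa^{1/q+\eta}.$$

*Proof of (b).* We replace the random sampling by a second recursion, using the recursive regularization of Allen-Zhu (2018). Put
$$S=\lceil\log_2\kappa\rceil,\quad \ell=S+2,\quad J=\lceil1/\eta\rceil,\quad b=m_*^{1/J},\quad m=\lceil4096b\rceil .$$
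A *task* with target $r$ asks for $|G(x)|\le r$, where $G$ is an explicit shifted function and a point of residual at most $3584\kappa r$ is given. The original problem is a task with target $\mu R/2$.

Consider a task with function $G_0$, modulus $\lambda_0$, and target $r$. Put $r'=r/\ell$. With $O(\ell)$ runs, of radii at least $r'/\lambda_0$, find $y^0$ within $r'/\lambda_0$ of the zero of $G_0$. For $i=0,\dots,S-1$, define
$$G_{i+1}(x)=G_i(x)+\lambda_i(x-y^i),\qquad\lambda_{i+1}=2\lambda_i .$$
By Lemma 2.3, the zero of $G_{i+1}$ is within $r'/\lambda_i$ of $y^i$. One run of that radius gives $y^{i+1}$ within $r'/\lambda_{i+1}$ of it. Since $\lambda_S\ge L$, (2.3) gives $|G_S(y^S)|\le2r'$. Applying Lemma 2.3 $S$ times gives $|G_0(y^S)|\le(S+2)r'=r$.

Each of these runs has $\tau\ge r'/256$, and we obtain $g_k$ by one evaluation of tolerance $\tau$. An implicit step started at $y_k$ has residual at most $7\rho(L+\lambda_i)\le3584\kappa\tau$, so it is again a task. Hence one task reduces to

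- $O(b\ell)$ evaluations of tolerance at least $cr/\ell$, and
- $O(b\ell)$ tasks of modulus at least $4b^q\lambda_0$ and target at least $cr\sqrt b/\ell$.

Apply this $J$ times recursively. By (2.2), the evaluations at depth $j<J$ cost at most
$$(C\ell)^{(1+a)J}\,b\cdot b^j(\mu Rb^{j/2})^{-a}\le(C\ell)^{(1+a)J}\kappa^\eta W .$$

There remain at most $(C\ell)^Jm_*$ tasks, each with modulus $\lambda\ge4\mu m_*^q$ and target at least $\mu R\sqrt{m_*}/(C\ell)^J$. Solve them by Lemma 2.6, using bound (i) or (ii). The terms $r^{-a}$ are again controlled by (2.2).

If an index $j$ occurs in (ii), put $m_j=m_*M^{j/q}$. Then $m_*\le m_j<\kappa^{1/q}$, so $m_j\ge\hat m$ and $d(M^j\lambda)\ge\delta_{m_j}$. Therefore
$$m_*M^{j(1/q+\eta)}d(M^j\lambda)^{-a}\le\kappa^\eta m_j\delta_{m_j}^{-a}\le\kappa^\eta W .$$
There are $O(\ell)$ such indices. The total cost is at most $(C\ell)^{(1+a)J+2}\kappa^\eta W\le C\kappa^{2\eta}W$. Replacing $\eta$ by $\eta/2$ completes the proof. ∎

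## 3. Lower Bounds

The bounds of this section allow the method to choose its points and tolerances adaptively and at random. They hold even if the returned vector is a fixed function of $x$ and $\delta$.

We use randomly rotated chains and a smooth retraction, as in Carmon et al. (2020). The device of concealing the next link of a chain is from Arjevani et al. (2023), where it is concealed at random. Here it is concealed whenever the tolerance permits, and it is made as small as smoothness allows. Chains of different lengths are combined to treat $a=2$.

**Lemma 3.1.** Let $N_1,\dots,N_J$ be positive integers with $N_{j+1}\ge4N_j$ and $400N_J\le\kappa^{1/q}$. Put
$$\Delta_j=\max\{\mu R\sqrt{N_j/J},\ d(\mu N_j^q)\}.$$
For all sufficiently large $n$, every method for (1.1) has worst-case expected cost at least $cJ\min_jN_j\Delta_j^{-a}$.

*Proof.* **The functions.** Take $x_0=0$, and note that $\Delta_{j+1}\ge2\Delta_j$. Fix a smooth odd function $\varphi$ with $\varphi(s)=s$ on $[-1,1]$, with $0\le\varphi'\le1$, and with $\varphi'=0$ outside $[-2,2]$. For a constant $K\ge80$, put
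$$t_j=80\mu N_j^q,\qquad t=t_J,\qquad h_j=\frac{K\Delta_j}{t_j},\qquad b_j=\frac R{\sqrt{2JN_j}},\qquad\psi_j(s)=t_jh_j\varphi(s/h_j).$$
Then $|\psi_j|\le2K\Delta_j$ and $h_j\ge b_jN_j^{1-q}$.

Let $y$ have coordinates $y_{j,i}$ for $1\le j\le J$ and $1\le i\le2N_j$. Their number is $n_0=2\sum N_j$. By convention, $y_{j,0}=b_j$. Define
$$H(y)_{j,i}=-(t-t_j)y_{j,i}-\psi_j(y_{j,i-1})\qquad(q=1),$$
$$H=\nabla\Phi,\qquad\Phi(y)=\sum_{j,i}\int_0^{y_{j,i-1}-y_{j,i}}\psi_j(s)\,ds\qquad(q=2).$$
In the first case $H$ is $t$-Lipschitz. In the second, $\Phi$ is convex and $H$ is bounded and $4t$-Lipschitz. Both have the following *chain property*: if $y_{j,i}=0$ for all $i>k$, then $H(y)_{j,i}=0$ for $i>k+1$, and $|H(y)_{j,k+1}|\le2K\Delta_j$ when that coordinate exists.

For $\Lambda\ge2R$, let $\Pi(x)=\Lambda\varphi(|x|/\Lambda)x/|x|$, with $\Pi(0)=0$. This map is the identity for $|x|\le\Lambda$. It satisfies $|\Pi|\le2\Lambda$, $|\Pi'|\le1$, and $|\Pi^{(i)}|=O(\Lambda^{1-i})$ uniformly in $n$. For an $n\times n_0$ matrix $U$ with orthonormal columns $u_{j,i}$, set
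$$F(x)=\begin{cases}(\mu+t)x+UH(U^T\Pi(x)),&q=1,\\ 2\mu x+\Pi'(x)^TUH(U^T\Pi(x)),&q=2.\end{cases} \tag{3.1}$$

**Verification of the hypothesis.** For $q=1$, $F$ is $\mu$-strongly monotone and $(\mu+2t)$-Lipschitz. For $q=2$, it is the gradient of $\mu|x|^2+\Phi(U^T\Pi(x))$. Its Jacobian is the sum of $2\mu I$, a positive semidefinite matrix of norm at most $4t$, and a term $O(1/\Lambda)$. For large $\Lambda$, in both cases, $F$ is $\mu$-strongly monotone with Lipschitz constant at most $3\mu+4t\le L$.

Suppose $\gamma<\infty$. Apart from a linear term, $H$ is a coordinatewise map composed with affine maps whose linear parts have norm at most two. The coordinatewise product of unit vectors has norm at most one. Hence $H^{(\nu)}$ has Hölder constant at most
$$C\max_jt_jh_j^{1-p}\le C\,80^pK^{1-p}\gamma .$$
Fix $K$, depending only on $p$, so that this is at most $\gamma/2$.

Now differentiate the second term of (3.1) $\nu$ times. One resulting term contains $H^{(\nu)}$ and factors $\Pi'$, whose Hölder constants are $O(\Lambda^{\nu-p})$. Every other term contains a higher derivative of $\Pi$, and is $O(1/\Lambda)$ together with its first derivative. Thus $F^{(\nu)}$ has Hölder constant at most $\gamma$ for large $\Lambda$. Fix such a $\Lambda$, independently of $n$ and $U$.

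**The zero.** We claim that $x_*=Uy^*$ with
$$0.9\,b_j\le y^*_{j,i}\le b_j. \tag{3.2}$$
For $q=1$, take $y^*_{j,i}=b_j(t_j/(t_j+\mu))^i$.

For $q=2$, let $y^*$ minimize $\mu|y|^2+\frac12\sum t_j(y_{j,i-1}-y_{j,i})^2$. Clipping the coordinates does not increase this function, so $0\le y^*_{j,i}\le b_j$. Summing the stationarity equations gives
$$0\le y^*_{j,i-1}-y^*_{j,i}=\frac{2\mu}{t_j}\sum_{l\ge i}y^*_{j,l}\le\frac{b_j}{20N_j}.$$

In both cases (3.2) holds, and so $|y^*|\le R$. All arguments of $\psi_j$ lie in its linear range, and $\Pi$ is the identity near $Uy^*$. Hence $F(Uy^*)=0$.

**The errors.** Put
$$Z=\tfrac18J(4K)^{-a}\min_jN_j\Delta_j^{-a}.$$
Let $\delta_{\max}$ bound the second term of (3.1), independently of $n$ and $U$. Choose $0<\xi\le\min_j b_j/10$ so small that $\delta_{\min}=12t\xi\sqrt{n_0}$ satisfies $\delta_{\min}<\delta_{\max}$ and $\delta_{\min}^{-a}\ge Z$. Call an evaluation *$j$-accurate* if $\delta<4K\Delta_j$.

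A request $(x,\delta)$ is answered as follows.

- If $\delta<\delta_{\min}$, return $F(x)$.
- If $\delta\ge\delta_{\max}$, return the first term of (3.1).
- Otherwise call the request *informative*, and put $y=U^T\Pi(x)$. Let $i_j$ be the last index with $|y_{j,i_j}|>\xi$, or zero if there is none. Form $y'$ by setting all coordinates with $i>i_j$ to zero. In $H(y')$, set coordinate $(j,i_j+1)$ to zero for each $j$ for which the request is not $j$-accurate. Use the result in place of $H(y)$ in (3.1).

Passing from $y$ to $y'$ causes an error of at most $4t\xi\sqrt{n_0}\le\delta/3$. By the chain property and the geometric growth of $\Delta_j$, the deleted coordinates have norm at most $\sqrt{4/3}\,\delta/2$. The total is less than $\delta$, so the answers are admissible.

**Cheap executions fail.** Call chain $j$ *finished* if at least $N_j$ evaluations are $j$-accurate. Sort the evaluations by increasing tolerance, and put $N_0=0$. If chain $j$ is finished, those of ranks $N_{j-1}+1,\dots,N_j$ cost at least $\frac34N_j(4K\Delta_j)^{-a}$. An execution of cost less than $Z$ therefore finishes fewer than $J/6$ chains. It also makes no request below $\delta_{\min}$, and at most $T=Z\delta_{\max}^a$ informative requests.

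Choose $U$ uniformly at random. Consider an auxiliary execution, stopped just before its cost would reach $Z$. In it, $u_{j,i}$ is *revealed* at the $i$th $j$-accurate evaluation. Requests are answered by the rule above, except that the coordinates of $y$ not revealed before the request are treated as zero. By the chain property, each answer depends only on the vectors revealed up to and including that evaluation.

Given the method's random numbers and the revealed vectors, each unrevealed vector is uniform on the unit sphere of their orthogonal complement. For the next point $x$, Chebyshev's inequality gives
$$\Pr\{|\langle u_{j,i},\Pi(x)\rangle|>\xi\}\le\frac{4\Lambda^2}{(n-n_0)\xi^2}.$$
Take a union bound over the unrevealed vectors, the informative requests, and the output. There are at most $n_0(T+1)$ events, a number independent of $n$. For large $n$, none occurs with probability at least $3/4$. In that case the actual and auxiliary executions agree until the latter stops.

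Suppose they agree, the actual cost is less than $Z$, and the output $x$ satisfies (1.1). Then $|x|\le2R$, so $\Pi(x)=x$. By (3.2), each unfinished chain contributes at least $N_j(0.8b_j)^2=0.32R^2/J$ to $|x-x_*|^2$. Thus
$$|x-x_*|^2\ge\tfrac56(0.32)R^2>R^2/4,$$
a contradiction.

So success at cost less than $Z$ has probability at most $1/4$. A method that succeeds with probability $3/4$ must then pay at least $Z$ with probability at least $1/2$. For some $U$, its expected cost is at least $Z/2$. ∎

**Theorem 3.2.** Let $a>0$ and $q\in\{1,2\}$, and fix the constants of the hypothesis and $R$. For all sufficiently large $n$, every method for (1.1) has worst-case expected cost at least
$$c\max\{W,\ (\mu R)^{-a}\Gamma_a(m_*)\}.$$
Consequently, in such dimensions, the cost in Theorem 2.8(a) is optimal to within a constant factor, and that in Theorem 2.8(b) is optimal to within $C\kappa^\eta$.

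*Proof.* Take $x_0=0$ and $F(x)=\mu(x\pm Re_1)$, and answer $\mu x$ whenever $\delta\ge\mu R$. Until a smaller tolerance is requested, the two problems look alike, and no output solves both. Such a request must therefore be made with probability at least $1/2$. This gives the lower bound $\frac12(\mu R)^{-a}$.

That bound is at least $c\,m\delta_m^{-a}$ for $m<400$. For $400\le m\le\kappa^{1/q}$, apply Lemma 3.1 with $J=1$ and $N_1=\lfloor m/400\rfloor$. Since $\Delta_1\le\delta_m$, we again obtain $c\,m\delta_m^{-a}$. This proves the bound $cW$. By (2.2), it proves the theorem for $a\ne2$.

Let $a=2$. We may assume that $m_*$ exceeds a large absolute constant. Take $J=\lfloor\frac14\log_2m_*\rfloor$ and $N_j=4^j$. Then $N_j\le\sqrt{m_*}$ and $400N_J\le\kappa^{1/q}$. By (2.1),
$$\frac{d(\mu N_j^q)}{\mu R\sqrt{N_j}}\le m_*^{-1/4}\le J^{-1/2}.$$
Hence $N_j\Delta_j^{-2}=J(\mu R)^{-2}$ for every $j$, and Lemma 3.1 gives $cJ^2(\mu R)^{-2}$. ∎

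## 4. Convex Minimization and Monotone Equations

We now allow $\mu=0$ in the hypothesis and assume that a zero of $F$ lies within $R$ of $x_0$. We fix $L$, $\gamma$ and $R$, and let $\epsilon\to0$. Costs are worst-case over all dimensions. When $\gamma=\infty$, the formulas are to be read with $p=1$.

**Theorem 4.1.** (a) Let $F=\nabla f$. The least expected cost of finding $x$ with $\mathbb Ef(x)-\min f\le\epsilon$ has the exact order
$$\epsilon^{-\frac{3pa+2}{3p+1}}\ \text{ if }\ \tfrac{p-1}{2p}<a<2,\qquad\epsilon^{-2}\log^2(1/\epsilon)\ \text{ if }\ a=2,\qquad\epsilon^{-a}\ \text{ if }\ a>2 .$$

(b) For every $a>0$, the least cost of finding $x$ with $|F(x)|\le\epsilon$ is $\epsilon^{-\vartheta+o(1)}$, where
$$\vartheta=\max\Big\{1,\frac{pa+2}{p+1},a\Big\}\quad(q=1),\qquad\vartheta=\max\Big\{\frac12,\frac{3pa+2}{3p+1},a\Big\}\quad(q=2).$$
This holds both for deterministic methods and for randomized methods that succeed with probability $3/4$.

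*Proof.* (a) Put $\mu=32\epsilon/R^2$, and choose $\tau$, $m_*$ and $m$ as in the proof of Theorem 2.8(a). The cost estimate there uses only the lower bound on $\omega_k$, so it remains valid without strong monotonicity of $F$. Lemma 2.2 gives expected objective error at most $8\tau R=\epsilon$.

Conversely, on $\mu$-strongly convex functions, expected objective error $\epsilon$ implies $\mathbb E|x-x_*|^2\le R^2/16$. So Theorem 3.2 applies. In both bounds, $m_*$ has order $\epsilon^{-2/(3p+1)}$.

(b) Apply Theorem 2.8(b) to $F(x)+\mu(x-x_0)$ with $\mu=\epsilon/(2R)$. By Lemma 2.3, its zero is within $R$ of $x_0$, and the output satisfies $|F(x)|\le\frac32\mu R\le\epsilon$. For the lower bound, apply Theorem 3.2 with $\mu=2\epsilon/R$.

The function $m\delta_m^{-a}$ is a power of $m$ on each side of $\hat m$. Comparing its values at $1$, $m_*$ and $\kappa^{1/q}$ shows that $W$ has order $\epsilon^{-\vartheta}$. ∎

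As an illustration, take convex minimization with $a=1$. An accelerated gradient method using $\epsilon^{-1/2}$ gradients of tolerance proportional to $\epsilon$ pays $\epsilon^{-3/2}$. The optimal cost is $\epsilon^{-5/4}$ with a Lipschitz gradient alone. It falls to $\epsilon^{-8/7}$ with a Lipschitz Hessian, and to $\epsilon^{-11/10}$ with a Lipschitz third derivative. As $p$ grows, the exponent tends to that of a single accurate gradient.

Some questions remain open here. We have not removed the factor $\kappa^\eta$ for deterministic methods in general, or for randomized methods when $a\le a_0$ and $m_*<\kappa^{1/q}$. The lower bounds require large dimension, so methods that build a Jacobian approximation may do better when $n$ is small. Our methods also use the constants of the problem, and their numerical factors are large; we make no claim about their practical speed.
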